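# Predictive Information Rate in Ferromagnetic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive information rate (PIR) of a Gaussian AR(1) process is below half a bit, whereas that of an AR($N$) process can grow linearly with $N$. We ask whether a large PIR is possible when every interaction between the variables is attractive, and show that it is not. For stationary processes with ferromagnetic pair interactions, under mild integrability conditions, the PIR never exceeds the multi-information rate and is always less than 7.6 bits. The constant does not depend on the order of the process, the strength or shape of the interactions, or the number of values the variables can take, which may be a continuum. For Gaussian processes the optimal constant is half a bit; in general it is at least 0.83 bits. We also obtain a bound for sampled one-dimensional diffusions, and a bound depending only on $m$ for $m$-body interactions.

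## I. Introduction

The *predictive information rate* of a stationary sequence $(X_t)_{t\in\mathbb Z}$, introduced by Abdallah and Plumbley [1], measures how much one observation reveals about the future to an observer who already knows the past. Let $\overleftarrow X_t$ and $\overrightarrow X_t$ stand for the variables before and after time $t$. The entropy rate, multi-information rate, erasure entropy rate [2] and PIR are

$$
\begin{aligned}
h_\mu&=H(X_0|\overleftarrow X_0), & \rho_\mu&=I(X_0;\overleftarrow X_0),\\
r_\mu&=H(X_0|\overleftarrow X_0,\overrightarrow X_0), & b_\mu&=I(X_0;\overrightarrow X_0|\overleftarrow X_0)=h_\mu-r_\mu .
\end{aligned}
$$

Logarithms are natural throughout. For a Gaussian autoregression with prediction coefficients $\psi_k$, it was shown in [3] that

$$b_\mu=\tfrac12\log\Big(1+\sum_{k=1}^N\psi_k^2\Big).\tag{1}$$

This is unbounded as $N$ increases, and for moving averages the PIR is unbounded already at order one. The explanation offered in [3] is that real variables are observed with infinite precision. Yet an AR(1) process is observed just as precisely, and its PIR stays below half a bit even as $\rho_\mu$ diverges. What keeps it small, and how widely does the same mechanism operate?

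We show that the sign of the interactions is enough. If the variables interact in pairs, and raising one always favours raising the other, then the PIR is bounded by an absolute constant. This is inequality (14) below. Its proof rests on a second result, (8), which orders the binding information and the multi-information of any finite ferromagnet. We know of no earlier statement of either. Related results are noted as we reach them.

## II. Ferromagnetic processes

A function $V$ on $\mathbb R^n$ is *submodular* if $V(x\wedge y)+V(x\vee y)\le V(x)+V(y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. It is *supermodular* if $-V$ is submodular.

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R$, and let $V_1,\dots,V_N$ be continuous submodular functions on $\mathbb R^2$. We call a stationary process *ferromagnetic* if, for each finite set of times $\Lambda$, the conditional law of $X_\Lambda$ given all other variables has density

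$$\frac1{Z_\Lambda}\exp\Big(-\sum V_k(x_t,x_{t+k})\Big)\tag{2}$$

relative to $\nu^\Lambda$. The sum runs over the pairs $\{t,t+k\}$ that meet $\Lambda$.

Examples of such potentials are $-Jxy$ with $J\ge0$, and any convex function of $y-x$. Since $\nu$ is arbitrary, this includes Ising and $\phi^4$ chains and convex interface models. Submodular potentials on a finite ordered alphabet are included by bilinear interpolation. We do not assume time-reversal symmetry.

We may normalise the potentials so that

$$V_k\ge0,\qquad V_k(x,x)=0.\tag{3}$$

To see this, note that the differences $V_k(x,y')+V_k(x',y)-V_k(x,y)-V_k(x',y')$ are the masses of the rectangles $(x,x']\times(y,y']$ under a locally finite positive measure $c$. By continuity, $c$ gives no mass to horizontal or vertical lines. The function

$$c\{(u,v):x<u\le v\le y\}+c\{(u,v):y<v<u\le x\}$$

is continuous, satisfies (3), and has the same rectangle differences. It therefore differs from $V_k$ by a function of $x$ plus a function of $y$, and these can be absorbed into $\nu$.

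Given (3), submodularity applied to the points $(x,z)$ and $(y,y)$ yields

$$V_k(x,z)\ge V_k(x,y)+V_k(y,z)\quad\text{for } y \text{ between } x \text{ and } z.\tag{4}$$

Entropies of the $X_t$ are taken relative to $\nu$. After the normalisation we make the following standing assumptions:

- $H(X_0)$ and $\rho_\mu$ are finite;
- $V_k(X_0,X_k)$, $V_k(x,X_0)$ and $V_k(X_0,x)$ have finite means for all $k$ and $x$.

They hold automatically for finite alphabets and for Gaussian autoregressions. We write $v_\mu=\sum_k\mathbb E V_k(X_0,X_k)$ for the mean energy per step.

From now on, $\Lambda=\{1,\dots,n\}$, $\mathcal B$ denotes the variables outside $\Lambda$, and $\partial$ is the set of $2N$ outside times within distance $N$ of $\Lambda$. We will use

$$nh_\mu-|\partial|\rho_\mu\le H(X_\Lambda|\mathcal B)\le nh_\mu.\tag{5}$$

The upper bound is the chain rule, in which every term is conditioned on at least the whole past. For the lower bound, (2) gives $H(X_\Lambda|\mathcal B)=H(X_{\Lambda\cup\partial})-H(X_\partial)$. The first term is at least $(n+|\partial|)h_\mu$ and the second is at most $|\partial|H(X_0)$. Taking $n=1$ shows that $r_\mu$ is finite.

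### A. Multi-information rate

We begin with a finite system that need not have any symmetry. Suppose $Y=(Y_1,\dots,Y_n)$ has density proportional to $\exp(-\sum_F V_F(y_F))$ relative to a product of $\sigma$-finite measures $\nu_j$. Each $V_F$ is a continuous submodular function of the coordinates in a set $F$.

Write $Y_{-j}$ for all coordinates except $Y_j$. We say that sets $A_1,\dots,A_\ell$, none containing $j$, *cover* $j$ if, for every interaction set $F\ni j$, some $A_i$ contains $F\setminus\{j\}$. Our first aim is to show that, in this case,

$$I(Y_j;Y_{-j})\le\sum_{i=1}^{\ell} I(Y_j;Y_{A_i}).\tag{6}$$

It suffices to treat finite measures $\nu_j$ with bounded support. Indeed, condition on an increasing sequence of bounded product sets $E$ of finite reference measure, with $P(E)\to1$. The left side of (6) is lower semicontinuous, while

$$P(E)\,I(Y_j;Y_A|E)\le I(Y_j;Y_A)+H(1_E)$$

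controls the right side. After this reduction the potentials are bounded.

We need one published result: integrating some coordinates out of a log-supermodular function, against a product measure, leaves a log-supermodular function (Karlin and Rinott [4]).

Let $Z$ have a positive log-supermodular density, let $Z^1,\dots,Z^\ell$ be independent copies of it, and let $g$ be bounded and supermodular in all its coordinates. Then

$$\mathbb E\,g(Z^1,\dots,Z^\ell)\le\mathbb E\,g(Z,\dots,Z).\tag{7}$$

This is a vector form of Lorentz's rearrangement inequality [5], and is close to the comparison in [6]. We prove it in two steps.

First let $G$ be bounded and supermodular on $[0,1]^\ell$. Arrange the cyclic shifts of $(u_1,\dots,u_\ell)$ as the rows of a matrix. Replacing two rows by their minimum and maximum cannot decrease the sum of $G$ over the rows. A bubble sort made of such replacements sorts every column, leaving the constant rows $(u_i,\dots,u_i)$. Averaging over independent uniform $u_i$ proves (7) for a single uniform variable.

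Next, by the result of [4], the law of each coordinate of $Z$ given the earlier ones increases with them in likelihood-ratio order. Taking successive conditional quantiles therefore represents $Z$ as $T(u)$, where $T$ is nondecreasing and $u$ has independent uniform coordinates. With all other coordinates fixed, $g(T(u^1),\dots,T(u^\ell))$ is supermodular in $(u^1_s,\dots,u^\ell_s)$, because each argument of $g$ moves along a totally ordered set. By the first step, replacing these $\ell$ variables by one common variable cannot decrease the mean. Doing so for each $s$ in turn gives (7).

We now put $Z=Y_{-j}$. Assign each potential involving $j$ to an $A_i$ that contains its other arguments, and let $W_i(x,z)$ be the sum of those assigned to $A_i$, with $x=y_j$. Define

$$g(z^1,\dots,z^\ell)=\log\int \exp\Big(-\sum_iW_i(x,z^i)\Big)\,\nu_j(dx),$$

which is supermodular by [4]. The probability density

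$$q(x|z^1,\dots,z^\ell)=\exp\Big(-\sum_iW_i(x,z^i)-g(z^1,\dots,z^\ell)\Big)$$

depends on $z^i$ only through $z^i_{A_i}$, and $q(\cdot|z,\dots,z)$ is the conditional density of $Y_j$ given $Z=z$.

Let $Z^1,\dots,Z^\ell$ now be conditionally independent copies of $Z$ given $Y_j$. The conditional density of $Z$ given $Y_j$ is log-supermodular, so (7) applies conditionally, and

$$
\begin{aligned}
H(Y_j|Z)&=\sum_i\mathbb EW_i(Y_j,Z)+\mathbb E\,g(Z,\dots,Z)\\
&\ge\sum_i\mathbb EW_i(Y_j,Z^i)+\mathbb E\,g(Z^1,\dots,Z^\ell)\\
&=-\mathbb E\log q(Y_j|Z^1,\dots,Z^\ell)\\
&\ge H(Y_j|Z^1_{A_1},\dots,Z^\ell_{A_\ell}).
\end{aligned}
$$

The information supplied by conditionally independent observations is subadditive, so (6) follows.

Comparison with conditionally independent copies is the "shuffling" device of neural coding [7]. For Ising models on trees, a related subadditivity theorem was proved by Evans, Kenyon, Peres and Schulman [8].

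For pair interactions, the indices below $j$ and the indices above $j$ cover $j$. Let $M(Y)$ be the multi-information, the relative entropy of $Y$ from the product of its marginals. By the chain rule, $\sum_jI(Y_j;Y_{<j})$ and $\sum_jI(Y_j;Y_{>j})$ both equal $M(Y)$. Summing (6) gives

$$\boxed{\ \sum_jI(Y_j;Y_{-j})\le2M(Y).\ }\tag{8}$$

The left side is $M(Y)$ plus the binding information of [9]. Thus *the binding information of a pair ferromagnet never exceeds its multi-information*, with equality for independent pairs. For arbitrary distributions the ratio of the two can be as large as $n-1$ [10]. In the terminology of [11], (8) says that the O-information is nonnegative. This agrees with the link between synergy and frustration observed by Matsuda [12].

Applying (8) to $X_\Lambda$ conditionally on $\mathcal B$ gives $2H(X_\Lambda|\mathcal B)\le nH(X_0)+nr_\mu$. By (5), letting $n\to\infty$,

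$$b_\mu\le\rho_\mu.\tag{9}$$

### B. Entropy rate

Inequality (9) says little when the coupling is strong, since $\rho_\mu$ is then large. We will apply (8) after revealing each variable to a precision set by the potentials. Put

$$d(x,y)=\sum_k\big(V_k(x,y)+V_k(y,x)\big),$$

which is continuous and inherits the property (4).

Fix $\delta>0$ and set $a_0=0$. For $i\ge0$, let $a_{i+1}$ be the first point above $a_i$ with $d(a_i,a_{i+1})=\delta$. If there is none, set $a_{i+1}=+\infty$ and stop. Proceed downwards from $a_0$ in the same way. Since $d(a_0,a_i)\ge|i|\delta$ for finite $a_i$, these points do not accumulate.

The cells $C_i=[a_i,a_{i+1})\cap\mathbb R$ therefore partition the line, and $d\le\delta$ within each cell. Let

$$L=\sup_i\log\nu(C_i).$$

To compare $L$ with $h_\mu$, we use the usual mean-field lower bound on $Z_\Lambda$. Let $J$ be a bounded subset of one cell with $0<\nu(J)<\infty$. Draw $\xi,\xi'$ independently from the normalised restriction of $\nu$ to $J$. On $J$, the function $f(x)=d(\inf J,x)$ takes values in $[0,\delta]$, and (4) gives $d(x,y)\le|f(x)-f(y)|$. Hence

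$$\sum_k\mathbb EV_k(\xi,\xi')=\tfrac12\mathbb E\,d(\xi,\xi')\le\int_0^\delta P(f(\xi)\le s)\,P(f(\xi)>s)\,ds\le\frac\delta4 .$$

Restrict the integral defining $Z_\Lambda$ to $J^\Lambda$ and apply Jensen's inequality. This gives

$$\mathbb E\log Z_\Lambda\ge n\log\nu(J)-n\delta/4-O(|\partial|).$$

The last term accounts for pairs crossing the boundary. They have finite mean energy because, for $x\in J$, (4) gives $V_k(x,y)\le V_k(\inf J,y)+V_k(\sup J,y)$, and likewise in the other argument.

On the other hand, (2), (3) and (5) show that

$$nh_\mu\ge H(X_\Lambda|\mathcal B)\ge\mathbb E\log Z_\Lambda+nv_\mu .$$

Letting $n\to\infty$ and then taking the supremum over $J$, we find that $L$ is finite and

$$h_\mu\ge L+v_\mu-\delta/4.\tag{10}$$

### C. Entropy of the quantised process

Let $Q_t$ be the index of the cell containing $X_t$, and consider the Shannon entropy

$$\eta=H(Q_0|Q_{-N},\dots,Q_{-1}).$$

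Jumping over a cell costs energy, and we use this to predict $Q_0$. For each bounded cell, set

$$\alpha_{ik}=V_k(a_i,a_{i+1})/\delta,\qquad\beta_{ik}=V_k(a_{i+1},a_i)/\delta,\qquad w_{ik}=\alpha_{ik}+\beta_{ik},$$

so that $\sum_kw_{ik}=1$. If there is a topmost cell, give it arbitrary nonnegative coefficients with the same normalisation. Sums over $i$ below run over the indices with $a_i$ finite.

The topmost cell cannot be jumped over, so repeated use of (4) gives

$$\frac{v_\mu}{\delta}\ge\sum_{i,k}\big(\alpha_{ik}P(Q_0<i<Q_k)+\beta_{ik}P(Q_k<i<Q_0)\big).$$

A potential may penalise jumps in one direction only. However, $Q_0$ and $Q_k$ have the same law, so each threshold is crossed equally often in both directions:

$$\Phi_{ik}:=P(Q_0<i\le Q_k)=P(Q_k<i\le Q_0).$$

Both probabilities in the energy bound are at least $\Phi_{ik}-P(Q_0=i)$. Therefore

$$\sum_{i,k}w_{ik}\Phi_{ik}\le1+v_\mu/\delta.\tag{11}$$

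Now $Q_0=\sum_i(1\{Q_0\ge i\}-1\{0\ge i\})$. Predicting each indicator with its own weights leads to

$$\widehat Q=\sum_i\Big(\sum_kw_{ik}1\{Q_{-k}\ge i\}-1\{0\ge i\}\Big),$$

in which only finitely many terms are nonzero. The triangle inequality and (11) give

$$\mathbb E|Q_0-\widehat Q|\le2(1+v_\mu/\delta).$$

For $\lambda>0$, the sum $\sum_{j\in\mathbb Z}e^{-\lambda|j-x|}$ is convex in $x$ between consecutive integers, so it is at most $\coth(\lambda/2)$. Coding $Q_0$ with probabilities proportional to $e^{-\lambda|j-\widehat Q|}$ then shows that

$$\eta\le2\lambda(1+v_\mu/\delta)+\log\coth(\lambda/2).\tag{12}$$

### D. Predictive information rate

Let $\mathcal G$ consist of $\mathcal B$ together with $Q_\Lambda$. Given $\mathcal G$, the block $X_\Lambda$ is still a pair ferromagnet, with $\nu$ restricted to one cell at each time. Written in terms of entropies, (8) becomes

$$2H(X_\Lambda|\mathcal G)\le\sum_{t\in\Lambda}\Big(H(X_t|\mathcal G)+H(X_t|\mathcal G,X_{\Lambda\setminus\{t\}})\Big)\le n(L+r_\mu).$$

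Here $H(X_t|\mathcal G)\le L$ because $X_t$ is confined to a known cell. The second term is at most $r_\mu$ because it conditions on all the other variables and on $Q_t$.

The chain rule gives $H(Q_\Lambda|\mathcal B)\le n\eta$, so by (5),

$$H(X_\Lambda|\mathcal G)=H(X_\Lambda|\mathcal B)-H(Q_\Lambda|\mathcal B)\ge n(h_\mu-\eta)-|\partial|\rho_\mu .$$

In the limit, $2(h_\mu-\eta)\le L+r_\mu$, that is,

$$b_\mu\le2\eta+L-h_\mu.\tag{13}$$

Substituting (10) and (12), we obtain

$$b_\mu\le4\lambda+2\log\coth(\lambda/2)+\delta/4+(4\lambda/\delta-1)\,v_\mu .$$

Only the last term depends on the process, and it vanishes when $\delta=4\lambda$. With $\lambda=2/5$ we arrive at the main result. *Every ferromagnetic process satisfying the standing assumptions has*

$$\boxed{\ b_\mu\le2+2\log\coth\tfrac15<5.25\text{ nats}<7.6\text{ bits}.\ }\tag{14}$$

The proofs of (9) and (14) apply unchanged to stationary finite-range fields on $\mathbb Z^d$. One uses the lexicographic past, lets $k$ run over the positive lags, and takes $\Lambda$ to be a cube, so that $|\partial|=o(|\Lambda|)$. The constant is thus also independent of dimension.

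## III. Ferromagnetic Examples

### A. Gaussian AR(N) processes

Let $A(z)=1-\sum_k\psi_kz^k$ have no zeros in the closed unit disc. Write

$$|A(e^{i\omega})|^2=\sum_kg_ke^{ik\omega},\qquad 1/A(z)=\sum_{j\ge0}\theta_jz^j .$$

The process is ferromagnetic exactly when $g_k\le0$ for all $k\ne0$. In that case $p(\omega)=1-|A(e^{i\omega})|^2/g_0$ has nonnegative Fourier coefficients, with sum $p(0)<1$. The expansion

$$-\log|A|^2=-\log g_0+\sum_{s\ge1}p^s/s$$

shows that $-\log A$ has nonnegative Taylor coefficients. Hence the $\theta_j$ and the autocovariances $\gamma_k$ are nonnegative. Comparing coefficients in $\overline A=|A|^2/A$ also gives $\psi_k=-\sum_j\theta_jg_{k+j}\ge0$.

The Yule–Walker equations now imply $\gamma_k\ge\psi_k\gamma_0$, and so

$$1-e^{-2\rho_\mu}=\sum_k\psi_k\gamma_k/\gamma_0\ge\sum_k\psi_k^2 .$$

By (1),

$$b_\mu\le\tfrac12\log\big(2-e^{-2\rho_\mu}\big)<\tfrac12\log2 .$$

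Equality holds in the first inequality for AR(1). The AR(1) curve relating $b_\mu$ to $\rho_\mu$ in [3] is therefore the exact upper boundary for ferromagnetic Gaussian processes of every order.

### B. AR(1) processes with skewed innovations

Half a bit is not the answer in general. Take $X_t=\psi X_{t-1}+U_t$ with $0<\psi<1$ and $U_t=E_t-\epsilon E'_t$, where $\epsilon>0$ and the $E_t,E'_t$ are independent unit exponentials.

The innovations have a positive log-concave density $f$, so $-\log f(y-\psi x)$ is submodular. It is also Lipschitz, and the standing assumptions hold. In terms of ordinary differential entropies,

$$b_\mu=H(U_1+\psi U_0)-H(U_0),\qquad H(U_0)=1+\log(1+\epsilon).$$

An exponential variable has the law of $\psi$ times an exponential plus an independent variable. Discarding independent summands gives

$$H(U_1+\psi U_0)\ge H(\psi E_1+\psi E_0)=1+\gamma_{\rm E}+\log\psi ,$$

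where $\gamma_{\rm E}$ is Euler's constant. Letting $\psi\to1$ and $\epsilon\to0$ shows that the constant in (14) cannot be lowered below $\gamma_{\rm E}$ nats, or about 0.83 bits.

At $\psi=1$ the expression for $b_\mu$ is $H(U_1+U_0)-H(U_0)$. Cover and Zhang [13] bounded this by one bit for log-concave densities. Their inequality for random walks is the closest precursor of (14) that we know.

### C. Diffusions and birth–death chains

For first-order chains, a direct argument needs no assumptions on potentials and gives a smaller constant. Suppose the process is stationary and the law of $(X_0,X_1)$ is *totally positive of order two*. This means that for intervals $A<A'$ and $B<B'$,

$$P(A\times B')P(A'\times B)\le P(A\times B)P(A'\times B').$$

Karlin and McGregor [14] established this property for continuous-time birth–death chains and diffusions on the line, at every sampling interval.

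Quantise the line into finitely many intervals. Using independent randomness, spread each quantised value uniformly over its interval of quantiles. This produces a stationary sequence $R_t$ of uniform variables on $[0,1]$, with the same pairwise mutual informations as the quantised process. The density $c(x,y)$ of $(R_0,R_1)$ is piecewise constant and totally positive of order two. Put

$$\Phi(u)=P(R_0\le u<R_1)=P(R_1\le u<R_0).$$

This function is piecewise quadratic and positive inside each quantile interval, so $\log\Phi$ is integrable.

For $y\le x$, integrate $c(x,y)c(x',y')\le c(x',y)c(x,y')$ over $x'\le x$ and $y'>y$. The result is $c(x,y)\Phi(y)\le1$. For $y>x$, the opposite quadrant gives the same bound. Hence

$$I(R_0;R_1)\le-\int_0^1\log\Phi .$$

Next let $s(x,y)=|\int_x^y du/\Phi(u)|$. Then $\mathbb E\,s(R_0,R_1)=2$, so $\mathbb E\,s(R_0,R_k)\le2k$. For each $x$, the function $\frac\lambda2e^{-\lambda s(x,y)}/\Phi(y)$ has integral at most one in $y$. Using it as a coding density,

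$$-I(R_0;R_k)\le\log(2/\lambda)+2k\lambda+\int_0^1\log\Phi .$$

Add the two estimates, set $\lambda=1/(2k)$, and refine the quantisation. We obtain

$$I(X_0;X_1)\le I(X_0;X_k)+1+\log(4k).$$

A Markov chain with finite $\rho_\mu$ has $b_\mu=I(X_0;X_1)-I(X_0;X_2)$. Every such totally positive chain therefore satisfies

$$b_\mu\le1+\log8\ \text{ nats}<4.5\text{ bits}.$$

## IV. Many-body Processes

We now replace the pair potentials in (2) by the translates of finitely many functions $V_F(x_F)$, each with at most $m$ arguments, where $m\ge3$. We require each $V_F$ to be continuous, submodular, nonnegative, and zero on constant vectors. The mean energy is $v_\mu=\sum_F\mathbb EV_F(X_F)$.

### A. Multi-information rate

Inequality (6) was proved for interactions of any size, but past and future no longer cover the present. Consider a finite system $Y$. Let $f_j(s)$ be the mean of $I(Y_j;Y_A)$ when $A$ contains each index other than $j$ independently with probability $s$. This function is nondecreasing.

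Ordering the indices by independent uniform labels and averaging the chain rule gives

$$M(Y)=\sum_j\int_0^1f_j(s)\,ds\ge\frac1m\sum_jf_j(1-1/m).$$

Now colour the indices other than $j$ independently and uniformly with $m$ colours. Each set $F\setminus\{j\}$ with $F\ni j$ misses a colour, so the complements of the colour classes cover $j$. Averaging (6) gives $I(Y_j;Y_{-j})\le mf_j(1-1/m)$, and hence

$$\sum_jI(Y_j;Y_{-j})\le m^2M(Y).\tag{15}$$

### B. Predictive information rate

To construct the cells, we approximate each $V_F$ by pair potentials. This adapts the approximation of submodular set functions by directed cuts [15]. For $s<t$ in $F$, define

$$W_{F,s,t}(u,v)=\min\{V_F(x):x_s=u,\ x_t=v\}.$$

Nonnegativity and submodularity make $V_F$ subadditive under each of $\wedge$ and $\vee$. In particular, clipping a vector to an interval cannot increase $V_F$, so the minimum can be taken locally over a fixed compact cube. It follows that $W_{F,s,t}$ is well defined and continuous. It satisfies (3), and taking the minimum and maximum of two minimisers shows that it is submodular. Moreover,

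$$\max_{s<t}W_{F,s,t}(x_s,x_t)\le V_F(x)\le\sum_{s<t}W_{F,s,t}(x_s,x_t).\tag{16}$$

The first inequality is immediate. For the second, take any ordered pair $s,t$. If $x_t<x_s$, let $y^{st}$ minimise $V_F$ subject to agreeing with $x$ at $s$ and $t$. Otherwise let $y^{st}$ be the constant vector $x_s$. Then $x=\bigvee_s\bigwedge_ty^{st}$, and subadditivity gives the claim.

Let $\overline V_k$ be the sum of all the $W_{F,s,t}$ with $t-s=k$. We impose the standing assumptions with these pair potentials, and use them to build the cells. The argument of Section II then changes in three places.

- By the upper bound in (16), the trial energy is still at most $\delta/4$ per step, and the boundary terms still have finite means. So (10) holds as stated.
- By the lower bound in (16), the mean energy of the $\overline V_k$ is at most $Kv_\mu$, where $K=\binom m2$. So (12) holds with $Kv_\mu$ in place of $v_\mu$.
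- Using (15) in place of (8) gives $m^2H(X_\Lambda|\mathcal G)\le n\big((m^2-1)L+r_\mu\big)$. So (13) becomes $b_\mu\le m^2\eta+(m^2-1)(L-h_\mu)$.

The energy cancels if $(m^2-1)\delta=2m^2K\lambda$. Choosing $\lambda=2/(K+4)$ gives

$$b_\mu\le m^2\Big(1+\log\coth\frac1{K+4}\Big)=O(m^2\log m),\tag{17}$$

again regardless of the range, the potentials and the alphabet.

## V. Counterexamples

**Positive correlations do not suffice.** A Gaussian AR($N$) process with all poles at $\zeta\in(0,1)$ has pair interactions and positive autocovariances. By (1), its PIR tends to $\frac12\log\binom{2N}N$ as $\zeta\to1$. These are the smooth processes singled out in [3]; their couplings alternate in sign.

**Stochastic monotonicity does not suffice.** Consider the Potts chain on $q$ ordered states that, with equal probabilities, either stays where it is or is redrawn uniformly. Its next state increases stochastically with the present one. However, $H(X_k|X_0)=(1-2^{-k})\log q+O(1)$, so $b_\mu=\frac14\log q+O(1)$. Its potential is not submodular for $q\ge3$.

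**Translation invariance is needed in (14).** A chain of independent Gaussian pairs with correlation $\psi>0$ has binding information $-\frac14\log(1-\psi^2)$ per variable, which is unbounded.

**Pair interactions are needed in (8).** The law proportional to $e^{\theta y_1y_2y_3}$ on $\{0,1\}^3$ is log-supermodular for $\theta>0$. Expanding about the uniform law gives $\sum_jI(Y_j;Y_{-j})=9\theta^2/128+O(\theta^3)$, whereas $2M(Y)=8\theta^2/128+O(\theta^3)$.

## VI. Discussion and conclusions

The half-bit ceiling of the Gaussian AR(1) process is one case of a general bound. In a stationary ferromagnet, the present can share arbitrarily much information with the past, but it adds less than 7.6 bits to what the past says about the future. Equivalently, the entropy rate is determined to within that amount by the local quantity $r_\mu$.

This refines the explanation of large predictive information rates given in [3]. Infinite precision makes them possible, but it does not produce them. Among the pair-interaction processes considered here, a large PIR also requires interactions that fail to be attractive.

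We have not found the optimal constant in (14). It lies between 0.83 and 7.6 bits, and it would be interesting to know whether the exponential example of Section III B is extremal. We also do not know whether the dependence on $m$ in (17) is necessary, or whether a single constant serves for all stationary processes with log-supermodular finite-dimensional densities.
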